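# Adaptivity, Correlation and the Complexity of the Normal Stochastic Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the dynamic stochastic knapsack with an overflow penalty is harder than its static counterpart. Item weights are normal, and an algorithm counts as polynomial if it reaches accuracy ε in time polynomial in the input length and log(1/ε). For independent weights with a fixed coefficient of variation and means of comparable size, the dynamic problem is polynomial, whereas the static problem is NP-hard. Correlation can reverse this order. For identically distributed weights correlated within blocks of three, the static problem is polynomial and the dynamic problem is #P-hard. The dynamic problem remains #P-hard under the autoregressive correlation structure $\rho^{|i-j|}$, for every fixed rational $\rho$ with $0<|\rho|<1$.

## 1. Introduction

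In the stochastic knapsack problem, selected items earn a reward and their random total weight is penalised when it exceeds a capacity. In the static problem (SSKP) the whole selection is made in advance. In the dynamic problem (DSKP) items arrive in a given order, and each decision may use the weights seen so far.

Rossi, Prestwich and Tarim (2025) treat the static problem as a building block for the dynamic one: their receding horizon heuristic solves an SSKP at every arrival. To compute optimal policies under correlation, they use the structure $\rho^{|i-j|}$, which adds only one coordinate to the state. Which of the two problems is actually harder, and what does that extra coordinate cost?

Our contributions are the following, and are summarised in Table 1.

- For independent normal weights, we solve the DSKP in time polynomial in the input length, $\log(1/\varepsilon)$ and a scale parameter $\Lambda$. With a fixed coefficient of variation, $\Lambda$ is bounded if the means are comparable. It is also bounded for arbitrary means if items arrive sorted by mean.
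- We show that the SSKP is NP-hard on a class with bounded $\Lambda$. On that class the receding horizon heuristic calls for NP-hard subproblems, although the optimal policy can be approximated to any number of digits in polynomial time.
- We show that every fixed nonzero autoregressive correlation makes the DSKP #P-hard, even when all weights have the same distribution. This covers the coefficients of variation (0.1, 0.2) and correlations (0.75, 0.95) used by Rossi et al.

| Weights (fixed coefficient of variation) | SSKP | DSKP |
|---|---|---|
| independent, means within a factor 2 | NP-hard | polynomial |
| identical marginals, correlated within blocks of at most 3 | polynomial | #P-hard |
| identical marginals, correlation $\rho^{\lvert i-j\rvert}$ | not studied here | #P-hard |

*Table 1: Summary of results.*

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat independent and correlated weights, and Section 6 concludes. Two proofs are deferred to the appendices.

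## 2. Literature review

The SSKP with an overflow penalty was studied by Kleywegt et al. (2002), Merzifonluoğlu et al. (2012) and Fortz et al. (2013). The last of these proved weak NP-hardness. Our Theorem 2 refines that result to the class on which the dynamic problem is easy.

For dynamic knapsack problems, the guarantees we know of depend at least polynomially on $1/\varepsilon$. Halman et al. (2014) give a fully polynomial approximation scheme for a fixed-order problem with discrete weights. Dean et al. (2008), Li and Yuan (2013) and Barak and Talgam-Cohen (2026) give approximation algorithms when the order is chosen by the decision maker. Cetin et al. (2025) treat online packing under general correlations.

The closest antecedent of our algorithm is due to Braverman et al. (2012). They compute invariant measures of uncontrolled systems with Gaussian noise in time polynomial in $\log(1/\varepsilon)$, and we borrow their idea of expanding the noise kernel in a power series. Spectral methods for Bermudan options exploit smoothness similarly (Fang and Oosterlee, 2009). Papadimitriou and Tsitsiklis (1987) showed that open-loop control can be harder than feedback control when states are listed explicitly. In a knapsack, by contrast, even the deterministic feedback problem is NP-hard.

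Proofs of #P-hardness in stochastic programming commonly reduce from volume computation (Dyer and Frieze, 1988; Hanasusanto et al., 2016; Buchheim, 2026). For knapsack polytopes, the underlying fact is that a sum of uniform variables has a density with singularities at subset sums. We use the same principle. Our input distribution has no singularities, however, so they must be created by the optimal policy itself. We are not aware of an earlier polynomial algorithm or hardness result for the normal DSKP at this level of accuracy.

## 3. The Static and Dynamic Stochastic Knapsack

Item $i=1,\dots,n$ has expected reward $r_i$ and normal weight $\omega_i$, with mean $\mu_i$ and standard deviation $\sigma_i>0$. As in Rossi et al., rewards are net of salvage value and may be negative. Given a capacity $C$ and a unit penalty $c>0$, the aim is to maximise

$$\mathrm E\Big[\sum_i r_ix_i-c\Big(\sum_i\omega_ix_i-C\Big)^+\Big],\qquad x_i\in\{0,1\}.$$

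In the SSKP, $x$ is deterministic. In the DSKP, $x_i$ may depend on $\omega_1,\dots,\omega_{i-1}$, including the weights of rejected items.

**Definition 1.** All data are rational. For $0<\varepsilon<1$, let $N$ be the input length plus $\lceil\log_2(1/\varepsilon)\rceil$. *Solving* an instance means computing its optimal value within additive error $\varepsilon$. Running times and hardness are measured in terms of $N$.

We write $\phi_\tau$ and $\Phi_\tau$ for the centred normal density and distribution function with standard deviation $\tau$, omitting the subscript when $\tau=1$. A common coefficient of variation $\sigma_i/\mu_i$ is denoted by $\kappa$. The letter $K$ and the $O(\cdot)$ notation stand for constants that depend at most on $\kappa$ and $\rho$ and may change between occurrences. The symbol $K_0$ is a sufficiently large integer constant of this kind.

## 4. Independent normal weights

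### 4.1. A polynomial-time algorithm for the DSKP

Let $\nu_i=|\mu_i|+\sigma_i$ and

$$\Lambda=\max_i\frac{\min\{\max_{j\le i}\nu_j,\ \max_{j\ge i}\nu_j\}}{\sigma_i}.$$

If $\sigma_i=\kappa\mu_i$ and $\mu_i\in[1,R]$, then $\Lambda\le R(1+1/\kappa)$. If $\sigma_i=\kappa\mu_i$ and the means are monotone, or first increase and then decrease, then $\Lambda=1+1/\kappa$.

**Theorem 1.** *For independent normal weights, the DSKP can be solved, and an $\varepsilon$-optimal policy constructed, in deterministic time polynomial in $N$ and $\Lambda$.*

Let $F_i(q)$ be the optimal profit from items $i,\dots,n$ with residual capacity $q$. Then $F_{n+1}(q)=c\min(q,0)$ and

$$H_i(q)=r_i+\mathrm E F_{i+1}(q-\omega_i),\qquad F_i=\max\{F_{i+1},H_i\}=\max\{F_{n+1},H_i,\dots,H_n\}.\tag{1}$$

Each $F_i$ is $c$-Lipschitz, and $|F_i(q)|\le2^{O(N)}(1+|q|)$.

We store only the functions $H_i$. Each is a Gaussian convolution, so it can be approximated on a grid and with a degree that do not depend on the kinks of $F_{i+1}$. This prevents the size of the representation from compounding across stages.

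Put $\delta=\varepsilon/(4n^2)$ and $t=K_0N$, and define

$$R_i=\Big\{q:|q-C|\le t\sum_{j<i}\nu_j\Big\},\qquad B_i=\Big\{q:|q|\le t\sum_{j\ge i}\nu_j\Big\}.$$

Note that $R_i\subseteq R_{i+1}$, and that $R_i\cap B_i$ has length at most $2tn\Lambda\sigma_i$.

**Lemma 1.** *Outside $B_i$, the function $H_i$ is within $\delta$ of*

$$h_i(q)=\begin{cases}r_i+\sum_{j>i}r_j^+,&q>0,\\ cq+r_i-c\mu_i+\sum_{j>i}(r_j-c\mu_j)^+,&q<0.\end{cases}$$

*Proof.* Write $\omega_j=\mu_j+\sigma_j\xi_j$ and $Q=\sum_j\sigma_j(|\xi_j|-t)^+$. The weight $W$ of any subset of items $i,\dots,n$ satisfies $|W|\le t\sum_{j\ge i}\nu_j+Q$.

To the right of $B_i$, the penalty is therefore at most $cQ$. To the left, it equals $c(W-q)$ plus the term $c(q-W)^+\le cQ$. Dropping these small terms leaves a problem that separates by item and has value $h_i(q)$, because $x_j$ is independent of $\omega_j$. Finally, $c\,\mathrm EQ\le2^{O(N)}e^{-t^2/2}\le\delta$. ∎

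Cut $R_i\cap B_i$ into $O(tn\Lambda)$ equal cells of length at most $\sigma_i$. A truncated Taylor series gives a rational polynomial $\Pi$ of degree $O(t^2)$ with $|\Pi-\phi|\le2^{-t}$ on $[-t-1,t+1]$. For a cell with midpoint $q_0$, let $I=\{u:|q_0-\mu_i-u|\le t\sigma_i\}$, which is contained in $R_{i+1}$.

**Lemma 2.** *If $|\tilde F-F_{i+1}|\le e\le1$ on $R_{i+1}$, then the polynomial*

$$q\mapsto r_i+\frac1{\sigma_i}\int_I\tilde F(u)\,\Pi\Big(\frac{q-\mu_i-u}{\sigma_i}\Big)du\tag{2}$$

*is within $e+\delta/2$ of $H_i$ on the cell.*

*Proof.* We transform (2) into $H_i$ in three steps. Replacing $\Pi$ by $\phi$ changes it by at most $2t2^{-t}\sup_I|\tilde F|$. Replacing $\tilde F$ by $F_{i+1}$ then changes it by at most $e$. Extending the integral to $\mathbb R$ adds at most $\mathrm E[|F_{i+1}(q-\omega_i)|;\,|\xi_i|>t-1]$ in modulus. The first and third quantities are at most $2^{O(N)}t^22^{-t}\le\delta/4$. ∎

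**Algorithm 1.** For $i=n,\dots,1$:

1. On $R_{i+1}$, let $\tilde F_{i+1}=\max\{F_{n+1},\tilde H_{i+1},\dots,\tilde H_n\}$.
2. On $R_i\setminus B_i$, let $\tilde H_i=h_i$.
3. On each cell, let $\tilde H_i$ be a rational polynomial within $\delta/2$ of (2), with $\tilde F=\tilde F_{i+1}$.

Return $\max\{\tilde F_2(C),\tilde H_1(C)\}$.

*Proof of Theorem 1.* By (1) and Lemmas 1 and 2, each stage adds at most $\delta$ to the error. All errors are therefore at most $n\delta$.

Consider the cost of step 3. Overlaying the partitions of the later stages gives $O(tn^2\Lambda)$ intervals. On each, $\tilde F_{i+1}$ is a maximum of at most $n+1$ rational polynomials of degree $O(t^2)$. Enclose the real roots of their nonzero pairwise differences in rational intervals of length $2^{-\mathrm{poly}(N)}$. This takes polynomial time (Basu et al., 2006, Chapter 10). With a large enough polynomial in the exponent, omitting these intervals changes (2) by at most $\delta/4$.

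Between the omitted intervals the maximising polynomial is fixed, so the integral can be computed exactly. Express the result in the variable $(q-q_0)/\sigma_i$ and round its coefficients, at a further cost of $\delta/4$. Since $|\tilde F_{i+1}|\le2^{O(N)}$, the rounded coefficients have $\mathrm{poly}(N)$ bits, uniformly in $i$. The total running time is thus polynomial in $N$ and $\Lambda$.

The policy accepts item $i$ exactly when $q\in R_i$ and $\tilde H_i(q)\ge\tilde F_{i+1}(q)$. Its total loss is the expected sum of its losses in the individual maxima in (1). Such a loss is at most $2n\delta$ when $q\in R_i$. It is always at most $|r_i|+c\,\mathrm E|\omega_i|$, and $\Pr(q\notin R_i)\le2ne^{-t^2/2}$. The total is at most $\varepsilon$. ∎

The dependence on $\Lambda$ cannot be made polylogarithmic unless P = NP, since exponentially small variances recover the deterministic knapsack problem.

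### 4.2. Hardness of the SSKP

Noise alone does not make the problem easy.

**Theorem 2.** *Fix a rational $\kappa\in(0,1]$. The SSKP is NP-hard for independent normal weights with $\sigma_i=\kappa\mu_i$ and $\max_i\mu_i\le2\min_i\mu_i$.*

*Proof.* See Appendix B. ∎

On this class $\Lambda\le2+2/\kappa$, so the DSKP is polynomial for every arrival order.

## 5. Correlated normal weights

Fix rationals $0<\kappa\le1/2$ and $0<|\rho|<1$, and let every weight be $\mathcal N(1,\kappa^2)$. We consider two models.

- In the *autoregressive model*, weights $i$ and $j$ have correlation $\rho^{|i-j|}$.
- In the *block model*, this holds within consecutive blocks of at most three items, and different blocks are independent.

**Lemma 3.** *In the block model, the SSKP is solvable in polynomial time.*

*Proof.* Suppose a selection has $k$ items, and contains $k_1$ and $k_2$ pairs within blocks at distances one and two. Its weight has mean $k$ and variance $\kappa^2(k+2\rho k_1+2\rho^2k_2)$. Dynamic programming over blocks gives the largest reward for each triple $(k,k_1,k_2)$. It remains to evaluate $O(n^3)$ normal loss functions. ∎

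**Theorem 3.** *In both models, with $c=1$, solving the DSKP is #P-hard under Turing reductions. So is finding a decision for the first item whose optimal continuation is within $\varepsilon$ of the optimum.*

The proof uses a long tail of items to make the value function almost linear, with one exponentially small kink. A simple threshold policy is then almost optimal for the earlier items. This policy copies the kink to every subset sum of its thresholds, and a finite difference in $C$ counts the copies at a chosen point.

### 5.1. The instances

We begin in the block model and allow some items to be *forbidden*: their weights are observed, but they cannot be selected. Section 5.5 removes this device.

Let $y_i=\mathrm E[\omega_i\mid\omega_1,\dots,\omega_{i-1}]$. If item $i$ is not first in its block, then $y_i=1+\rho(\omega_{i-1}-1)$. In that case $y_i\sim\mathcal N(1,s^2)$ with $s=\kappa|\rho|$, and $\omega_i$ is conditionally $\mathcal N(y_i,\tau^2)$ with $\tau=\kappa\sqrt{1-\rho^2}$.

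Given $b_1,\dots,b_m\in(0,1)$ and an integer $T$, the instance consists of:

- $m$ *counting blocks*, the $j$-th having a forbidden item, an item of reward $1$, and an item of reward $1+\rho(b_j-1)$;
- then $T$ *tail blocks*, each having a forbidden item and an item of reward $1$.

Let $F(q)$ be the optimal value at capacity $q$. We write $b(S)=\sum_{j\in S}b_j$, and set $\theta=\kappa^{-2}\ge4$ and $\beta=0.64$.

### 5.2. The tail

Let $Y\sim\mathcal N(0,s^2)$ and $\gamma=\mathrm EY^+$. The optimal value of $t$ tail blocks satisfies $f_0(q)=\min(q,0)$ and

$$f_{t+1}(q)=\mathrm E\max\{f_t(q),\,1+(f_t*\phi_\tau)(q-1+Y)\}.$$

Write $f_t(q)=q+t\gamma-u_t(q)$ and $v_t=u_t*\phi_\tau$. Then $u_0(q)=q^+$ and

$$u_{t+1}(q)=\mathrm E\big[Y^++\min\{u_t(q),\,v_t(q-1+Y)-Y\}\big].\tag{3}$$

**Lemma 4.**

*(i) For all $t$ and all real $q$, we have $0\le u_t(q)\le\beta^te^{\theta q}$.*

*(ii) There is a constant $\zeta\in(0,1]$ with the following property. For all large $T$ there are functions $U,D$, holomorphic on $|q|\le\zeta$, such that $u_T=U+\mathbf 1_{q>0}D$ on $[-\zeta,\zeta]$ and*

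$$|U|\le1,\qquad|D|\le K2^{-T},\qquad D(0)=0,\qquad\eta:=D'(0)\ge2^{-T}/K.$$

*Proof.* See Appendix A. ∎

By (i), $v_t$ is entire and

$$|v_t(x)|\le K\beta^te^{\theta\,\mathrm{Re}\,x}\qquad\text{for }|\mathrm{Im}\,x|\le4.\tag{4}$$

### 5.3. A threshold policy for the counting blocks

Let $x^\circ$ accept a selectable item of a counting block exactly when $y_i\le r_i$. Let $X_j$ be the weight it takes from block $j$. The $X_j$ are independent. Define

$$\Psi(q)=\mathrm E\,u_T\Big(q-\sum_jX_j\Big).$$

The next lemma shows that $x^\circ$ loses much less than the size $2^{-T}$ of the kink.

**Lemma 5.** *There is a number $J$, independent of $q$, such that for all real $q$,*

$$0\le F(q)-\big(q+J-\Psi(q)\big)\le K^m2^{-1.1T}e^{7\theta q/4}.$$

*Proof.* Sums below run over the $2m$ selectable items of the counting blocks. Since $\mathrm E[x_i\omega_i]=\mathrm E[x_iy_i]$, a policy $x$ followed by optimal play in the tail earns

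$$q+T\gamma+\mathrm E\Big[\sum_ix_i(r_i-y_i)-u_T\Big(q-\sum_ix_i\omega_i\Big)\Big].$$

For $x^\circ$ this equals $q+J-\Psi(q)$, with $J=T\gamma+\sum_i\mathrm E(r_i-y_i)^+$.

Put $Z=u_T(q-\sum_jX_j)$. On a sample path where $x_i\ne x_i^\circ$ for some $i$, the bracket for $x$ exceeds the bracket for $x^\circ$ by at most $Z-|r_i-y_i|$, because $u_T\ge0$. By Hölder's inequality, the gain from any policy is thus at most

$$\sum_i\mathrm E(Z-|r_i-y_i|)^+\le\sum_i\mathrm E\big[Z^{7/4}|r_i-y_i|^{-3/4}\big]\le\sum_i\big(\mathrm EZ^{35/4}\big)^{1/5}\big(\mathrm E|r_i-y_i|^{-15/16}\big)^{4/5}.$$

The last factor is at most $K$, since $y_i$ has a bounded density. By Lemma 4(i) and independence of the blocks, the preceding factor is at most $K^m(\beta^Te^{\theta q})^{7/4}$. Finally, $\beta^{7/4}<0.46<2^{-1.1}$. ∎

### 5.4. Singularities at subset sums

Let $\varsigma$ be the sign of $\rho$. Consider a counting block with parameter $b$, and label its selectable items 1 and 2. Policy $x^\circ$ accepts item 1 when $y_1\le1$, and rejects item 2 when $\varsigma(\omega_1-b)>0$. There are three cases.

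- If both items are rejected, the block contributes weight $0$. This has probability $\alpha(b)=\Pr(y_1>1,\ \varsigma(\omega_1-b)>0)$.
- If only item 1 is accepted, the contribution has density $g(x)\mathbf 1_{\varsigma(x-b)>0}$, where $g(x)=\mathrm E[\phi_\tau(x-y_1);\,y_1\le1]$.
- If item 2 is accepted, the contribution contains an independent $\mathcal N(0,\tau^2)$ summand.

For $\varsigma=-1$, write $g\mathbf 1_{x<b}=g-g\mathbf 1_{x>b}$ and note that $g$ is itself a convolution with $\phi_\tau$. For either sign, the law of $X_j$ is then

$$\alpha(b_j)\,\delta_0+\varsigma\,g(x)\mathbf 1_{x>b_j}\,dx+\lambda_j*\phi_\tau,\tag{5}$$

where $\delta_0$ is the unit mass at $0$ and $\lambda_j$ is a positive measure with $\int e^{-\theta x}d\lambda_j\le K$. The function $\alpha$ is Lipschitz, and $g$ is entire and bounded on $|\mathrm{Im}\,x|\le1$. Both $\alpha(0)$ and $g(0)$ are positive.

**Lemma 6.** *Let $\sum_jb_j\le\zeta/4$. There are holomorphic functions $A$ on $|q|\le\zeta/2$ and $Z_S$ on $|w|\le\zeta$, all bounded by $K^m$, such that for real $|q|\le\zeta/2$,*

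$$\Psi(q)=A(q)+\sum_{S\subseteq\{1,\dots,m\}}\mathbf 1_{q>b(S)}\,Z_S(q-b(S)).\tag{6}$$

*If $|S|=k\ge1$ and $0<h,b_1,\dots,b_m\le\chi\le1/(K_0m)$, then $Z_S(h)=\Xi\,(1+O(m\chi))$, where*

$$\Xi=\eta\,\alpha(0)^{m-k}\,(\varsigma g(0))^k\,\frac{h^{k+1}}{(k+1)!}.$$

*Proof.* Expand the convolution of the laws (5) into $3^m$ terms. A term containing some $\lambda_j*\phi_\tau$ contributes $v_T*\lambda$ to $\Psi$, for a signed measure $\lambda$ with $\int e^{-\theta x}d|\lambda|\le K^m$. By (4), this contribution is holomorphic and bounded by $K^m$ on the unit disc.

The remaining terms are

$$\varsigma^{|S|}\prod_{j\notin S}\alpha(b_j)\cdot(u_T*g_S),$$

where $g_S$ is the convolution of the functions $g\mathbf 1_{x>b_j}$, $j\in S$. The term $S=\emptyset$ has the required form by Lemma 4(ii). For $|S|=k\ge1$, we have $g_S(b(S)+w)=\mathbf 1_{w>0}E_S(w)$ with

$$E_S(w)=w^{k-1}\int\prod_{j\in S}g(b_j+wp_j)\,dp.$$

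The integral is over the simplex $p\ge0$, $\sum_{j\in S}p_j=1$, of total measure $1/(k-1)!$. Hence $E_S$ is entire, and $|E_S(w)|\le K^me^{|w|}$ for $|\mathrm{Im}\,w|\le1$.

With $w=q-b(S)$, Lemma 4(ii) gives

$$\begin{aligned}(u_T*g_S)(q)={}&\int_{-\infty}^{-\zeta}u_T(y)E_S(w-y)\,dy+\int_{-\zeta}^wU(y)E_S(w-y)\,dy\\&+\mathbf 1_{w>0}\int_0^wD(y)E_S(w-y)\,dy.\end{aligned}$$

All three integrals are holomorphic and bounded by $K^m$ on $|w|\le\zeta$. For the first, this uses $u_T(y)\le e^{\theta y}$ and $\theta\ge4$. Absorb the first two into $A$. The third, with its coefficient, is $Z_S$.

For $0\le y\le h$ we have $D(y)=\eta y(1+O(\chi))$, by Cauchy's estimate and $|D|\le K\eta$. Also,

$$E_S(y)=\frac{g(0)^ky^{k-1}}{(k-1)!}\,(1+O(m\chi)),\qquad\alpha(b_j)=\alpha(0)(1+O(\chi)).$$

Integration gives the stated value of $Z_S(h)$. ∎

### 5.5. Proof of Theorem 3

Given positive integers $a_1,\dots,a_m$ and $a_0$, counting the sets $S$ with $a(S)=a_0$ is #P-hard (Simon, 1977). We may assume that all solutions have a known size $k\ge1$. To arrange this, add a large integer $B$ to every $a_j$, $j\ge1$, add $kB$ to the target, and sum the counts over $k$. We may also assume $a_0\le\sum_{j\ge1}a_j$. Let $\mathcal N_0$ be the number of solutions.

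**Counting by a finite difference.** Let $\ell$ be $K_0$ times the length of this input, and set

$$b_j=2^{-\ell}a_j,\qquad h=2^{-2\ell},\qquad T=100m\ell,\qquad d=110m.$$

Then $\sum_jb_j\le2^{-\ell/2}$ and $dh<2^{-\ell}$. Define

$$\nabla f=\sum_{i=0}^d(-1)^i\binom di f(C_i),\qquad C_i=2^{-\ell}a_0+h-ih.$$

All the capacities $C_i$ lie in $(0,\zeta/4)$. The operator $\nabla$ annihilates affine functions. If $f$ is holomorphic and bounded by $K^m$ on $|q|\le\zeta/2$, Cauchy's estimate for $f^{(d)}$ gives

$$|\nabla f|\le K^m(4dh/\zeta)^d\le K^m2^{-\ell d}=K^m2^{-1.1T}.\tag{7}$$

Apply $\nabla$ to the terms of (6).

- If $a(S)>a_0$, the term vanishes at every node.
- If $a(S)<a_0$, the indicator is one at every node, so (7) applies.
- If $a(S)=a_0$, only $C_0$ contributes, and it contributes $Z_S(h)$.

Suppose that each $F(C_i)$ is known within $O(2^{-2T})$, and call the resulting finite difference $\tilde\nabla$. Lemmas 5 and 6, together with $2^d\le K^m$, yield

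$$-\tilde\nabla=\mathcal N_0\,\Xi\,\big(1+O(m2^{-\ell/2})\big)+O\big(K^m2^{-T-10m\ell}\big).$$

Moreover,

$$|\Xi|\ge\frac{2^{-T}K^{-m}2^{-2\ell(m+1)}}{(m+1)!}\ge2^{-T-6m\ell}.$$

Since $\mathcal N_0\le2^m$ and $\ell\ge K_0m$, it follows that $-\tilde\nabla=\Xi(\mathcal N_0+e)$ with $|e|\le2^{-m-3}$.

To eliminate $\Xi$, repeat the computation with the same $m,k,\ell$ on a reference input. It has $k$ ones, $m-k$ copies of $k+1$, and target $k$, so it has exactly one solution. The ratio of the two finite differences is within less than $1/2$ of $\mathcal N_0$.

**The first decision.** Put one more item, in a block of its own, at the front, and give it reward $r$. Accepting it is optimal exactly when

$$r\ge F(C)-\mathrm EF(C-\omega),\qquad\omega\sim\mathcal N(1,\kappa^2).$$

The right-hand side lies in $[-2,2]$. Bisection on $r$, using an oracle for $\varepsilon$-optimal first decisions, determines it within $O(\varepsilon)$.

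We have $0\le\Psi(q)\le K^me^{\theta q}$. By Lemma 5, the function $C\mapsto\mathrm EF(C-\omega)$ on $[0,1]$ is therefore the sum of an affine function, an entire function bounded by $K^m$ on the unit disc, and an error $O(K^m2^{-1.1T})$. By (7), its finite difference is absorbed in the error above. The same count is recovered.

**Removing forbidden items.** Give each forbidden item reward $-3T$. Any policy can drop these items while keeping its other decisions, since all weights are observed. This loses at most

$$\sum_i\mathrm E(|\omega_i|-3T)^+\le Kne^{-3T}\le2^{-2T}.$$

The block model is thus settled.

**The autoregressive model.** Insert $L=K_0T$ forbidden items between successive blocks. Write $\omega_i=1+\kappa z_i$, so that $z$ is a stationary autoregressive sequence with unit variance.

On the first block, let $z'=z$. If a later block starts at $i$ and its predecessor ends at $j$, set

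$$z_i'=\frac{z_i-\rho^{L+1}z_j}{\sqrt{1-\rho^{2L+2}}}.$$

Continue within the block by $z'_{p+1}=\rho z'_p+(z_{p+1}-\rho z_p)$.

The weights $1+\kappa z'$ have the law of the block model, they are adapted to $z$, and $\mathrm E|z_p-z_p'|\le2|\rho|^L$. Every block after the first starts with a forbidden item. Hence, whenever a decision is made, the future of $z'$ is independent of the past of $z$, given the past of $z'$. Observing $z$ therefore does not change the optimal value for the weights $1+\kappa z'$.

The profit is 1-Lipschitz in each weight. So the values of the two models, with or without a prescribed first decision, differ by $O(n|\rho|^L)\le2^{-2T}$. Forbidden items are removed as before. All instances have polynomial size, and accuracy $\varepsilon=2^{-2T}$ suffices. ∎

## 6. Conclusions

Unless P = NP, neither the static nor the dynamic normal knapsack is uniformly the easier problem. With independent weights, every accepted item smooths the value function, and the number of pieces needed to describe it stays polynomial. With correlated weights, an accepted item's weight also determines the next decision. That decision cuts the normal density at a threshold, and these cuts combine into exponentially many singularities.

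The hardness results use exponentially small tolerances and purpose-built instances. They do not exclude algorithms polynomial in $1/\varepsilon$. We have not tested Algorithm 1 against mixed-integer programming methods. Two questions remain open: the complexity of the independent DSKP with a fixed coefficient of variation and unrestricted means and order, and its complexity under gamma or lognormal weights.

## Appendix A. Proof of Lemma 4

**Part (i).** Nonnegativity follows inductively from (3). For the upper bound, use the first entry of the minimum when $Y<0$ and the second otherwise. With $\omega\sim\mathcal N(1,\kappa^2)$, this gives

$$u_{t+1}(q)\le\tfrac12u_t(q)+\mathrm Eu_t(q-\omega).$$

Now $q^+\le e^{\theta q}$ and $\tfrac12+\mathrm Ee^{-\theta\omega}=\tfrac12+e^{-1/(2\kappa^2)}<\beta$. This proves (i), and hence (4).

**Part (ii).** The function $f_t$ is nondecreasing and Lipschitz, and tends to $-\infty$ as $q\to-\infty$. So $f_t*\phi_\tau$ has positive derivative; equivalently, $v_t'<1$ on $\mathbb R$. For real $q$, the function

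$$Y\mapsto Y-v_t(q-1+Y)+u_t(q)=1+(f_t*\phi_\tau)(q-1+Y)-f_t(q)$$

increases from $-\infty$ to a limit of at least $1$. Thus, for $w=u_t(q)$, the equation

$$Y^*=v_t(q-1+Y^*)-w\tag{8}$$

has a unique real root, and this root is simple.

The first entry of the minimum in (3) is the smaller one exactly when $Y<Y^*$. Therefore $u_{t+1}(q)=\Gamma_t(q,u_t(q))$, where

$$\begin{aligned}\Gamma_t(q,w)={}&w\,\Phi_s(Y^*)+\int_0^\infty v_t(q-1+y)\phi_s(y)\,dy\\&-\int_0^{Y^*}\big(v_t(q-1+y)-y\big)\phi_s(y)\,dy.\end{aligned}$$

By the implicit function theorem, $Y^*$ and $\Gamma_t$ are holomorphic near $(0,u_t(0))$. Differentiating and using (8) gives $\partial_w\Gamma_t=\Phi_s(Y^*)$.

Define holomorphic germs at $0$ by

$$U_0^-=0,\qquad U_0^+=q,\qquad U^\pm_{t+1}(q)=\Gamma_t(q,U_t^\pm(q)).$$

Each agrees with $u_t$ on the corresponding side of $0$. Their difference $D_t=U_t^+-U_t^-$ satisfies $D_t(0)=0$ and $D_{t+1}'(0)=\Phi_s(Y^*)D_t'(0)$. In particular, $D_t'(0)>0$ for every $t$.

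It remains to obtain a radius and bounds that are uniform in $t$. Let $t$ be large, and let $q,w$ be complex with $|q|\le1$ and $|w|\le1/2$. By (4) and Cauchy's estimate, the right-hand side of (8) is a contraction of the closed unit disc. Its fixed point is holomorphic in $(q,w)$, is real for real $(q,w)$, and satisfies $|Y^*|\le|w|+K\beta^t$. Hence, for a fixed constant $K_1$,

$$|\Gamma_t(q,0)|\le K_1\beta^t,\qquad|\partial_w\Gamma_t(q,w)-\tfrac12|\le K_1(|w|+\beta^t).\tag{9}$$

Let $K_2=25K_1+2$. Fix $t_1$ so that (9) holds for $t\ge t_1$, and so that

$$K_2\beta^{t_1}\le\tfrac12,\qquad K_1(K_2+1)\beta^{t_1}\le\tfrac1{10}.$$

Since $u_{t_1}(0)\le\beta^{t_1}$, there is $\zeta\in(0,1]$ such that both $U_{t_1}^\pm$ are holomorphic and bounded by $K_2\beta^{t_1}$ on $|q|\le\zeta$. We take $\zeta$ small enough that they agree with $u_{t_1}$ on the two halves of $[-\zeta,\zeta]$.

These properties persist for all $t\ge t_1$, because (9) gives

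$$|U_{t+1}^\pm|\le K_1\beta^t+0.6K_2\beta^t\le K_2\beta^{t+1}.$$

Finally, integrate $\partial_w\Gamma_t$ along the segment from $U_t^-$ to $U_t^+$. This gives

$$D_{t+1}=\tfrac12(1+e_t(q))D_t,\qquad|e_t(q)|\le\min\{\tfrac15,K\beta^t\}.$$

The products $\prod_t(1+e_t(q))$ are bounded in modulus above and away from zero, uniformly on the disc. Thus $U=U_T^-$ and $D=D_T$ have the stated properties. ∎

## Appendix B. Proof of Theorem 2

Given integers $a_1,\dots,a_{2k}$ with $k\ge2$, it is NP-complete to decide whether $a(S)=0$ for some $S$ of size $k$. This is equal-cardinality Partition (Garey and Johnson, 1979, problem SP12) after centring and scaling. Put

$$A=1+\sum_i|a_i|,\quad\delta=\frac1{K_0kA^3},\quad\mu_i=1+\delta a_i,\quad\sigma_i=\kappa\mu_i,\quad C=k,\quad c=1.$$

Let $G(M,V)$ be the expected overflow of a normal weight with mean $M$ and variance $V$. With $u=(M-k)/\sqrt V$, its derivatives are

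$$G_M=\Phi(u),\quad G_V=\frac{\phi(u)}{2V^{1/2}},\quad G_{MM}=\frac{\phi(u)}{V^{1/2}},\quad G_{MV}=-\frac{u\phi(u)}{2V},\quad G_{VV}=\frac{(u^2-1)\phi(u)}{4V^{3/2}}.$$

All derivatives of orders one to three are bounded by $K$ for $V\ge\kappa^2/4$.

Let $P_0=(k,\kappa^2k)$, and choose the rewards $r_i=G_M(P_0)\mu_i+G_V(P_0)\sigma_i^2$. A set $S$ whose weight has mean and variance $P_S$ then earns $V_0-\Delta(P_S)$, where

$$V_0=\operatorname{grad}G(P_0)\cdot P_0-G(P_0),\qquad\Delta(P)=G(P)-G(P_0)-\operatorname{grad}G(P_0)\cdot(P-P_0).$$

**Sets of the wrong size.** For real $j>0$,

$$\frac{d^2}{dj^2}G(j,\kappa^2j)=\phi\Big(\frac{j-k}{\kappa\sqrt j}\Big)\frac{(j+k)^2-\kappa^2j}{4\kappa j^{5/2}}.$$

This is positive everywhere, and at least $1/(K\sqrt k)$ when $|j-k|\le1$. Hence $\Delta(j,\kappa^2j)\ge1/(K\sqrt k)$ for every integer $j\ne k$, including $j=0$ by continuity. If $|S|=j\ge1$, then $P_S=(j,\kappa^2j)+O(\delta A)$. So every set of size other than $k$ has $\Delta(P_S)\ge1/(K\sqrt k)$.

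**Sets of size $k$.** Here $P_S-P_0=\delta a(S)(1,2\kappa^2)+O(\delta^2A^2)$. Taylor's theorem gives

$$\Delta(P_S)=\frac{\phi(0)}{2\kappa\sqrt k}\Big(1-\frac{\kappa^2}k\Big)\delta^2a(S)^2+O(\delta^3A^3).$$

A yes-instance therefore has optimal value at least $V_0-K\delta^2/(K_0k)$. A no-instance has optimal value at most $V_0-\delta^2/(K\sqrt k)$. For large $K_0$ the two are separated by a gap of order $\delta^2/\sqrt k$. Rounding the rewards and $V_0$ to rationals within $\delta^3/k$ preserves this gap, and $\log(1/\delta)$ is polynomial in the input length. ∎
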